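\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Exact Threshold of Gradient-Based Sparse Minimum-Variance Portfolio Selection, and a Continuation Method That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

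\begin{document}
\maketitle

\begin{abstract}
Continuation methods select a sparse portfolio by following local minima of a slowly deformed objective. They are fast, but existing theory does not say how good the final portfolio is. We determine how good it can be for the sample covariance matrix of $n$ Gaussian returns on $p$ equicorrelated assets, when at most $k$ assets may be held and $k,n,p$ grow proportionally. The answer is the value of a one-dimensional martingale control problem. No algorithm that uses a bounded number of matrix-vector products gets below this value, whatever else it computes. A continuation method with a data-independent penalty reaches it, whichever downhill local minima its inner solver picks, and can be run in $O(p^2)$ time for each fixed accuracy. We then compare the threshold with the true optimum. For tracking an index with half of its assets and a long sample, continuation is globally optimal to first order, with a gain given by the Parisi constant. For very sparse minimum-variance portfolios, the threshold exceeds the optimum by an arbitrarily large factor.
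\end{abstract}

\section{Introduction}
We determine the smallest variance that gradient-based methods can reach in sparse portfolio selection with a large sample covariance matrix, and we give a continuation method that reaches it. The task is to minimize the variance of a portfolio that holds at most $k$ of $p$ assets. It is NP-hard, and exact solvers become impractical long before $p$ is in the thousands.

\citet{moka} proposed a fast alternative in the tradition of graduated non-convexity \citep{blake}. They deform a relaxed objective from convex to concave and follow its minimum by gradient steps. In their experiments this usually matches or beats a commercial solver. They also prove that limits of \emph{global} minimizers of the deformed objective solve the sparse problem. A gradient method, however, sees only local minima, and these can split or vanish along the way. Three questions remain. What can be guaranteed for a method that follows local minima? Could another gradient method do better? Is the true optimum within reach?

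We study these questions when $k$, $p$ and the sample size $n$ are proportional. We identify a constant $\ALG$, defined in \eqref{eq:alg}, that no method with a bounded number of matrix-vector products can beat (Theorem~\ref{thm:lower}). We construct a deformation along which a predictor-corrector method reaches $\ALG$, with an arbitrary local search as its corrector (Theorems~\ref{thm:upper} and~\ref{thm:time}). We show that $\ALG$ agrees with the optimum to first order in one regime (Theorem~\ref{thm:parisi}) and exceeds it by any prescribed factor in another (Theorem~\ref{thm:gap}).

The analysis of continuation never describes the path. At a local minimum the Hessian is positive semidefinite. For a sample covariance matrix this fact gives one inequality, valid at all local minima simultaneously. Our penalty is built so that the same inequality bounds the rate at which the deformation raises the objective. Downhill jumps between local minima are therefore harmless.

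Section~\ref{sec:sps} sets up the problem and discusses earlier work. Section~\ref{sec:method} contains the relaxation, the main results and the algorithm. Section~\ref{sec:apps} makes the comparison with the optimum, and Section~\ref{sec:conc} lists open questions. Appendix~\ref{app:scaling} explains our normalization, and Appendix~\ref{app:proofs} gives the proofs.

\section{Sparse portfolio optimization}\label{sec:sps}
Vectors in $\R^p$ and $\R^n$ are written in bold. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|\bv x\|_0$ counts nonzero entries. We put $\Pi=I-\bv 1\bv 1^\top/p$ and $u_+=\max(u,0)$. The \emph{histogram} of $\bv x\in\R^p$ is the probability measure $\nu_{\bv x}=p^{-1}\sum_j\delta_{x_j}$. An event holds \emph{with high probability} (whp) if its probability tends to one as $p\to\infty$.

\subsection{Minimum-variance portfolio optimization}
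Given returns $\bv r_1,\dots,\bv r_n\in\R^p$, let $\Sigma=n^{-1}\sum_i\bv r_i\bv r_i^\top$. A portfolio is a vector $\bv\beta$ with $\bv 1^\top\bv\beta=1$, and its variance is $\bv\beta^\top\Sigma\bv\beta$. We use a model with one market factor.

\begin{assumption}\label{ass}
The returns are independent with law $\mathcal N(\bv 0,I+\gamma_p\bv 1\bv 1^\top)$, where $\gamma_p\ge0$ and $p\gamma_p$ has a limit in $[0,\infty]$. Moreover, $\sqrt{p/n}\to\theta\in(0,\infty)$ and $k/p\to\rho\in(0,1)$, with $\rho\theta^2<1$.
\end{assumption}

The last condition says that $k/n$ stays below one; with $k>n$ assets the sample variance can be made zero. We allow $p>n$.

\subsection{Sparse portfolio selection}
We minimize the variance subject to $\|\bv\beta\|_0\le k$. After the rescaling in Appendix~\ref{app:scaling}, the problem is
\begin{align}\label{eq:problem}
\OPT_p=\min_{\bv x\in\R^p}\ \cE(\bv x),\qquad \cE(\bv x)=\frac1p\|B\bv x-\bv y\|^2,\qquad\text{subject to}\quad \bv 1^\top\bv x=pm_p,\quad\|\bv x\|_0\le k.
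\end{align}
Here $B=G\Pi$, the $n\times p$ matrix $G$ has independent $\mathcal N(0,1/n)$ entries, $\bv y\sim\mathcal N(\bv 0,\kappa(p/n)I)$ is independent of $G$, and $m_p\to m$. For minimum variance, $\kappa=1$ and $m_p=(1+p\gamma_p)^{-1/2}$. Thus independent assets have $m=1$, and a market factor of fixed strength gives $m=0$. The choice $(m,\kappa)=(1,0)$ describes sparse tracking of the equally weighted index. Section~\ref{sec:method} applies to all $m,\kappa\ge0$.

A \emph{bounded-query method} is a randomized algorithm that is given $\bv y$, adaptively requests at most $Q$ products $B\bv v$ or $B^\top\bv u$, and returns a feasible point of \eqref{eq:problem}. The number $Q$ is arbitrary but does not depend on $p$. Computation between queries is unrestricted and may be discontinuous. A product with $\Sigma$ costs two queries. The class contains projected gradient descent, iterative hard thresholding, proximal methods and message passing, each run for any fixed number of steps. It also contains the \texttt{Grid-FW} algorithm of \citet{moka}, without its diagonal rescaling, when the grid is prescribed and each linear system gets a fixed number of conjugate gradient steps.

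\subsection{Limitations and related work}
Our results are asymptotic and concern the in-sample objective that a solver is given. They say nothing about out-of-sample risk. The lower bound covers bounded-query methods, not all polynomial-time algorithms. Our deformation differs from that of \citet{moka}, and we do not claim that theirs attains the threshold. We do not quantify the dependence of the running time on the accuracy, and we report no experiments.

Worst-case guarantees for sparse quadratic problems lose factors that depend on restricted eigenvalues \citep{das,axiotis}, and there is evidence that such losses are necessary \citep{lin}. For random data, \citet{elkaroui} analyzed dense portfolios. \citet{nakanishi} studied sparse approximation with a random dictionary, essentially our case $m=0$, by the non-rigorous replica method. \citet{gamarnik} found geometric barriers in binary sparse regression. We know of no earlier matching upper and lower algorithmic bounds for \eqref{eq:problem}.

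The closest methods come from spin glasses. \citet{subag} introduced Hessian descent on the sphere. \citet{montanari} and \citet{ams} optimized over the hypercube by message passing and connected its value to martingale control, and \citet{huang} proved matching bounds for Lipschitz algorithms. Related thresholds are studied for projection pursuit \citep{zhou,hss} and for random equations on the sphere \citep{ms}. Nearest to our algorithm is the work of \citet{jss}. They add a potential to the Sherrington--Kirkpatrick energy and control its Hessian uniformly over diagonal matrices, an idea that we use in Lemma~\ref{lem:rmt}. Their guarantee is for one prescribed random walk. Ours allows an arbitrary local search at every stage.

We also borrow Gaussian conditioning \citep{bolthausen}, used for lower bounds on first-order methods by \citet{cmw}, as well as kernel distances \citep{gretton} and Markovian projection \citep{gyongy}. Revealing $\bv y$ gradually is modeled on stochastic localization \citep{eldan}.

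\section{Methodology}\label{sec:method}
We first plan how the histogram of the weights should move from equal weights to a sparse law. We then penalize departures from the plan.

\subsection{Histogram relaxation}
Let $W$ be a Brownian motion on some filtered probability space satisfying the usual conditions. A \emph{control} consists of a progressively measurable $\sigma_t\ge0$ with $\E\int_0^1\sigma_t^2dt<\infty$ and a deterministic $\ell_t\ge0$, such that
\[
X_t=m+\int_0^t\sigma_s\,dW_s\quad\text{satisfies}\quad\PP(X_1\ne0)\le\rho,\qquad\text{and}\qquad\int_0^1\ell_t\,dt=\kappa.
\]
One can think of $X_t$ as the weight of a typical asset, and of $\ell_t$ as the rate at which $\bv y$ enters the objective. Controls exist: take $X_1\in\{0,m/\rho\}$ to be a step function of $W_1$. Define
\begin{align}\label{eq:alg}
\ALG=\inf_{\text{controls}}\int_0^1\cL\big(\E\sigma_t,\E\sigma_t^2,\ell_t\big)\,dt,\qquad \cL(a,b,\ell)=\big(\sqrt{b+\ell}-\theta a\big)_+^2 .
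\end{align}
The integral is the \emph{cost} of the control. As a check, dropping the sparsity constraint gives $\kappa(1-\theta^2)$ for $\theta<1$, the classical value for the dense portfolio.

A \emph{schedule} is a smooth version of a control. It consists of a bounded $\ell_t\ge0$ with integral $\kappa$, functions $v_t\ge0$ on $\R$ whose derivatives of orders $0$ to $3$ are bounded uniformly in $t\in[0,1]$, and probability measures $\nu_t$ such that
\begin{align}\label{eq:fp}
\int f\,d\nu_t=f(m)+\frac12\int_0^t\!\!\int v_sf''\,d\nu_s\,ds\qquad\text{for all }f\in C_b^2(\R).
\end{align}
Write $\cL_t(\nu)=\cL(\int\sqrt{v_t}\,d\nu,\int v_t\,d\nu,\ell_t)$. The cost of the schedule is $\int_0^1\cL_t(\nu_t)\,dt$.

\begin{lemma}\label{lem:schedule}
Take a control of cost $J$, a weakly open set $\cU$ containing the law of $X_1$, and $\varepsilon>0$. There is a schedule with cost at most $J+\varepsilon$ and $\nu_1\in\cU$.
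\end{lemma}

For a finite signed measure $e$, put
\[
\|e\|_\phi^2=\iint\phi(u-u')\,de(u)\,de(u'),\qquad \phi(u)=\big(1+|u|+u^2/3\big)\exp(-|u|).
\]
Let $\kappa_t=\int_0^t\ell_s\,ds$. Let $\bv y_t$ be a centered Gaussian process with independent increments and covariance $\kappa_t(p/n)I$, independent of $G$, with $\bv y_1=\bv y$. To generate it, draw an independent process $\bv w_t$ of this law and set $\bv y_t=\bv w_t+(\kappa_t/\kappa)(\bv y-\bv w_1)$. If $\kappa=0$, then $\bv y_t=\bv 0$. Our relaxation is the function
\begin{align}\label{eq:F}
F_t(\bv x)=\|B\bv x-\bv y_t\|^2+R_t(\bv x),\qquad R_t(\bv x)=pK_t\|\nu_{\bv x}-\nu_t\|_\phi^2,\qquad K_t=Ke^{-(\Gamma+1)t},
\end{align}
on the hyperplane $\bv 1^\top\bv x=pm_p$. The constants $K$ and $\Gamma$ are chosen below.

The relaxation of \citet{moka} has a similar form. By their Lemmas 1 and 2, it amounts to adding to the variance the penalty $\delta\inf_{\bv t}\sum_j\beta_j^2(t_j^{-2}-1)$, where $\bv t\in(0,1)^p$ and $\bv 1^\top\bv t\le k$. Like $R_t$, this is a function of the histogram alone.

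\subsection{Theoretical properties}
Our first theorem shows that $\ALG$ is a barrier.

\begin{theorem}\label{thm:lower}
For every bounded-query method and every $\varepsilon>0$, the output satisfies $\cE(\bv x)\ge\ALG-\varepsilon$ whp.
\end{theorem}

Two lemmas explain why \eqref{eq:F} reaches this barrier. The first ties the time derivative of the penalty to its curvature.

\begin{lemma}\label{lem:penalty}
Fix a schedule. Let $\psi=\phi*(\nu_{\bv x}-\nu_t)$ and $D_t(\bv x)=K_t\Diag(\psi''(x_1),\dots,\psi''(x_p))$. There is $\Gamma$ for which the following hold.
\begin{itemize}
\item[(i)] For each $K$, the quantities $\|\nabla R_t\|/\sqrt p$, $\|D_t\|$ and $\|\frac12\nabla^2R_t-D_t\|_F$ are bounded uniformly in $p,t,\bv x$.
\item[(ii)] For each $\varepsilon>0$ and all sufficiently large $K$, for all $p$ and $\bv x$ and almost all $t$,
\[
\frac1p\,\partial_tR_t(\bv x)+\frac1p\sum_jD_t(\bv x)_{jj}\,v_t(x_j)\le\cL_t(\nu_t)-\cL_t(\nu_{\bv x})+\varepsilon .
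\]
\end{itemize}
\end{lemma}

Call a symmetric $p\times p$ matrix \emph{$\eta$-stable} if at most $\eta p$ of its eigenvalues lie below $-\eta$. Call $\bv x$ $\eta$-stable for $F_t$ if the matrix $H_t(\bv x)=\frac12\Pi\nabla^2F_t(\bv x)\Pi$ is. Every local minimizer is $\eta$-stable for all $\eta>0$. The second lemma limits the curvature of the penalty at stable points.

\begin{lemma}\label{lem:rmt}
Fix $L,\varepsilon>0$ and an integer $M\ge1$, and let $\chi$ be the polynomial $\chi(u)=(1-(1-u/L)^{2M})/u$. There is $\eta>0$ such that whp the inequality
\[
\ell\Big(1-\frac1n\tr B\chi(H)B^\top\Big)-\frac1p\sum_jD_{jj}\sigma_j^2\le\cL(a,b,\ell)+\frac{Lb}{2M}+\varepsilon,\qquad a=\frac1p\sum_j\sigma_j,\quad b=\frac1p\sum_j\sigma_j^2,
\]
holds simultaneously for all $\ell,\sigma_1,\dots,\sigma_p\in[0,L]$, all diagonal $D$, and all $\eta$-stable $H$ such that $\|D\|$, $\|H\|$ and $\|H-G^\top G-D\|_F$ are at most $L$.
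\end{lemma}

When the two inequalities are added with $\sigma_j^2=v_t(x_j)$, both the curvature and $\cL_t(\nu_{\bv x})$ cancel. Up to small errors, the bound that remains is $\cL_t(\nu_t)$, which does not depend on $\bv x$.

\subsection{Algorithm}
Algorithm~\ref{alg} alternates a corrector, which may be any local search, with a predictor, which responds to the change in $\bv y_t$ by $M$ gradient steps on a quadratic model. At time $t$ the corrector may use $B$, the path $(\bv y_s)_{s\le t}$ and independent randomness. For index tracking the predictor does nothing.

\begin{algorithm}[h]
\caption{Histogram continuation, given a schedule and $K,\Gamma,L,M,\eta,N$}\label{alg}
\begin{algorithmic}[1]
\State $\bv x\gets m_p\bv 1$ and $h\gets1/N$
\For{$t=0,h,\dots,1-h$}
\State \emph{Correct:} replace $\bv x$ by any $\eta$-stable point of $F_t$ with value at most $F_t(\bv x)$
\State \emph{Predict:} from $\bv\Delta=\bv 0$, repeat $M$ times $\bv\Delta\gets\bv\Delta-L^{-1}\big(H_t(\bv x)\bv\Delta-B^\top(\bv y_{t+h}-\bv y_t)\big)$
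\State $\bv x\gets\bv x+\bv\Delta$
\EndFor
\State \emph{Round:} zero the $p-k$ entries of least magnitude, and shift the rest equally to restore $\bv 1^\top\bv x$
\State \Return $\bv x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there are a schedule and constants $K,\Gamma,L,M,\eta,N$, depending only on $\varepsilon,\theta,\rho,m,\kappa$, with the following property. For every corrector that meets the requirement of line 3 whp, Algorithm~\ref{alg} returns a feasible $\bv x$ with $\cE(\bv x)\le\ALG+\varepsilon$ whp.
\end{theorem}

One such corrector is a randomized form of negative curvature descent \citep{carmon}. Draw $\bv\xi\sim\mathcal N(\bv 0,\Pi)$ and propose the step $r(I-H_t(\bv x)/L)^{M'}\bv\xi$. If it lowers $F_t$ by at least $r^2p/2$, take it and repeat. Otherwise stop.

\begin{theorem}\label{thm:time}
For suitable constants $r$ and $M'$, whp every call of this corrector in Algorithm~\ref{alg} stops at an $\eta$-stable point, after a number of steps bounded independently of $p$.
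\end{theorem}

Capping the number of steps at this bound gives a bounded-query method. Together with Theorem~\ref{thm:lower}, this yields our main conclusion.

\begin{corollary}
$\ALG$ is the infimum of the numbers $E$ for which some bounded-query method achieves $\cE(\bv x)\le E$ whp. Histogram continuation comes arbitrarily close to it.
\end{corollary}

\begin{remark}[Running time]
The function $\phi*\nu_t$ does not depend on the data or on $p$. If evaluating it and its derivatives takes unit time, the method runs in $O(p^2)$ operations for fixed $\varepsilon$. This is linear in the size of the data.
\end{remark}

\begin{remark}[Refitting]
Theorem~\ref{thm:lower} remains true if the weights are optimized exactly on the returned support. By \eqref{eq:rip} below, that problem has bounded condition number, so a bounded number of further gradient steps solves it to any fixed accuracy.
\end{remark}

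\section{Applications}\label{sec:apps}
Theorem~\ref{thm:upper} implies that $\OPT_p\le\ALG+\varepsilon$ whp. We give one example in which this is nearly an equality and one in which it is far from one.

\subsection{Example 1: Tracking an index with half of its assets}
Let $P_*\approx0.763$ be the Parisi constant, the limiting ground-state energy per spin of the Sherrington--Kirkpatrick model.

\begin{theorem}\label{thm:parisi}
Let $m_p=1$, $\kappa=0$ and $k=p/2$. There is an absolute constant $C$ such that, for all sufficiently small $\theta$,
\[
\ALG\le1-2P_*\theta+\theta^2,\qquad\text{and whp}\qquad\OPT_p\ge1-2P_*\theta-C\theta^{4/3}.
\]
\end{theorem}

Equal weights on an arbitrary fixed half of the assets give $\cE\to1$. Continuation with any local search therefore collects all but a fraction $O(\theta^{1/3})$ of the improvement that exhaustive search would find.

\subsection{Example 2: Very sparse portfolios of independent assets}
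\begin{theorem}\label{thm:gap}
Let $\gamma_p=0$, so that $m=\kappa=1$. For every $C>0$ there are $\rho$ and $\theta$ satisfying Assumption~\ref{ass} such that every bounded-query method returns, whp, a portfolio whose variance is at least $C$ times that of the best portfolio with $k$ assets.
\end{theorem}

The proof takes $\rho$ small, with $k\log(p/k)$ a large multiple of $n$. In this regime no deformation lets a bounded number of gradient steps follow the global minimizer.

\section{Conclusion and future research}\label{sec:conc}
In the model studied here, gradient-based sparse portfolio selection has an exact limit, and continuation attains it. Whether this limit is close to the optimum depends on the sparsity and the sample size.

It remains to determine exactly when $\OPT_p\to\ALG$, and to treat several factors and unequal asset variances. We also do not know how close the one-parameter penalty of \citet{moka} comes to $\ALG$, or whether Theorem~\ref{thm:lower} holds with $o(p)$ queries.

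\appendix
\section{Scaling}\label{app:scaling}
Let $Y$ have rows $\bv r_i^\top/\sqrt n$, so that $\Sigma=Y^\top Y$, and put $B=Y\Pi$. Since $\Pi\bv r_i\sim\mathcal N(\bv 0,\Pi)$ is independent of $\bv 1^\top\bv r_i$, we may write $B=G\Pi$ with $G$ as in \eqref{eq:problem} and independent of $Y\bv 1$. The vector $Y\bv 1/p$ has law $\mathcal N(\bv 0,s_p^2I/n)$, where $s_p^2=\gamma_p+1/p$ is the population minimum variance. For a portfolio, $Y\bv\beta=B\bv\beta+Y\bv 1/p$. Set
\[
\bv x=\sqrt p\,\bv\beta/s_p,\qquad\bv y=-Y\bv 1/(\sqrt p\,s_p).
\]
Then $\cE(\bv x)=\bv\beta^\top\Sigma\bv\beta/s_p^2$, with $\kappa=1$ and $m_p=(1+p\gamma_p)^{-1/2}$. For tracking, set $\bv x=p\bv\beta$ and $\bv y=\bv 0$. Then $\cE(\bv x)=p(\bv\beta-\bv 1/p)^\top\Sigma(\bv\beta-\bv 1/p)$ and $m_p=1$.

\section{Proofs}\label{app:proofs}
We use throughout that $\|G\|\le C_0:=2+\theta$ whp.

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
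The square root of the cost is Lipschitz in $(\sigma,\sqrt\ell)$ for the $L^2$ norms, and $X_1$ is $L^2$-continuous in $\sigma$. Truncate $\sigma$, stop $X$ when $|X|$ becomes large, and truncate and renormalize $\ell$. This makes $\sigma,X,\ell$ bounded, with an arbitrarily small change in the cost and in the law of $X_1$.

Before time $0$, insert an independent Brownian motion of duration $s^2$, with $v=1$ and $\ell=0$. This costs at most $s^2$. At time $t\ge0$ the process is then $Y_t=X_t+sZ$, with $Z$ an independent standard normal variable. Let $\nu_t$ be its law, and set
\[
v_t(u)=\E[\sigma_t^2\mid Y_t=u]=\frac{\E\big[\sigma_t^2\exp((uX_t-X_t^2/2)/s^2)\big]}{\E\big[\exp((uX_t-X_t^2/2)/s^2)\big]}.
\]
The derivatives of $v_t$ are joint cumulants of the bounded variables $\sigma_t^2$ and $X_t/s^2$ under a tilted measure, so they are uniformly bounded. It\^o's formula gives \eqref{eq:fp} on the extended interval. Also $\E v_t(Y_t)=\E\sigma_t^2$, and $\E\sqrt{v_t(Y_t)}\ge\E\sigma_t$ by Jensen's inequality. Since $\cL$ is non-increasing in $a$, the cost on $[0,1]$ does not rise. Take $s$ small and rescale time to $[0,1]$, which preserves the cost.
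\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
The kernel $\phi$ has four bounded continuous derivatives. Differentiation gives $\partial_jR_t=2K_t\psi'(x_j)$ and
\[
\big(\tfrac12\nabla^2R_t-D_t\big)_{ij}=-K_t\phi''(x_i-x_j)/p,
\]
which proves (i).

The Fourier transform of $\phi$ is $\frac{16}3(1+\omega^2)^{-3}$. Hence, for a finite signed measure $e$, the function $\psi=\phi*e$ lies in the Sobolev space $H^5$, and
\begin{align}\label{eq:rkhs}
\int f\,de=\langle f,\psi\rangle:=\frac3{16}\sum_{i=0}^3\binom3i\int f^{(i)}\psi^{(i)}\quad(f\in H^3),\qquad\|e\|_\phi^2=\langle\psi,\psi\rangle.
\end{align}
Let $v=v_t$, $0\le i\le3$ and $g=\psi^{(i)}$. Then $(v\psi'')^{(i)}$ equals $vg''+iv'g'$ plus bounded multiples of derivatives of $\psi$ of order at most $i$. Integration by parts and $v\ge0$ give
\[
\int(vg''+iv'g')g=-\int v(g')^2-\frac{i-1}2\int v''g^2\le\|v''\|_\infty\int g^2 .
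\]
So $\int v_t\psi''\,de=\langle v_t\psi'',\psi\rangle\le\Gamma\|e\|_\phi^2$, with $\Gamma$ depending only on the schedule. Now take $e=\nu_{\bv x}-\nu_t$. By \eqref{eq:fp},
\begin{align}\label{eq:dt}
\frac1p\,\partial_tR_t=-(\Gamma+1)K_t\|e\|_\phi^2-K_t\int v_t\psi''\,d\nu_t\le-K_t\|e\|_\phi^2-\frac1p\sum_j(D_t)_{jj}v_t(x_j).
\end{align}

It remains to show that $\cL_t(\nu)-\cL_t(\nu_t)\le\varepsilon+K_t\|\nu-\nu_t\|_\phi^2$ for all $t$ and all probability measures $\nu$. The left side is bounded. For large $K$ it therefore suffices that it tends to zero with $\|\nu-\nu_t\|_\phi$, uniformly in $t$. Suppose $\|\nu^i-\nu_{t_i}\|_\phi\to0$ and, along a subsequence, $t_i\to t$. Testing against smooth compactly supported functions in \eqref{eq:fp} and \eqref{eq:rkhs} shows that both $\nu_{t_i}$ and $\nu^i$ converge weakly to $\nu_t$. Weak convergence is uniform over the bounded equicontinuous family $\{v_s,\sqrt{v_s}\}_{s\in[0,1]}$. The claim follows.
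\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rmt}]
\emph{Step 1: a uniform limit.} For $\operatorname{Im}z>0$ put
\[
s_p=\frac1p\tr(G^\top G+D-z)^{-1},\qquad w_p=\frac1n\tr G(G^\top G+D-z)^{-1}G^\top .
\]
Suppose first that $D$ is deterministic and that the histogram of its diagonal tends to $\nu$. By the Marchenko--Pastur theorem for additive deformations \citep[Theorem 1.1]{silverstein}, $s_p$ tends in probability to the Stieltjes transform $s(z)=\int(u-z)^{-1}d\mu(u)$ of a probability measure $\mu$, and
\begin{align}\label{eq:mp}
s(z)=\int\frac{d\nu(u)}{u+c(z)-z},\qquad c(z)=\frac1{1+\theta^2s(z)}.
\end{align}
By the Sherman--Morrison formula, a row $\bv g^\top$ of $G$ contributes $1-1/(1+\bv g^\top T\bv g)$ to $nw_p$, where $T$ is the resolvent with that row removed. Since $T$ is independent of $\bv g$, we have $\bv g^\top T\bv g\to\theta^2s(z)$ in probability. Each contribution is bounded by $\|\bv g\|^2/\operatorname{Im}z$, so $w_p\to1-c(z)$ in probability.

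On $\{\|G\|\le C_0\}$, both $s_p$ and $w_p$ are $O(p^{-1/2})$-Lipschitz in $G$ for the Frobenius norm and $O(1)$-Lipschitz in $D$ for the spectral norm. The entries of $G$ have variance $1/n$. By Gaussian concentration, Lipschitz extensions of $s_p$ and $w_p$ deviate from their means by a fixed amount with probability $e^{-\Omega(p^2)}$. A net of fixed mesh for the diagonal matrices with $\|D\|\le L$ has $e^{O(p)}$ points. Take a union bound and diagonalize over the mesh and a countable dense set of $z$. This gives events $\Omega_p$, of probability tending to one, on which the two limits hold along \emph{every} sequence of such $D$ with convergent histograms.

\emph{Step 2: stable limits.} If the lemma fails, there are counterexamples on $\Omega_p$ with $p\to\infty$ and $\eta\to0$. Pass to a subsequence along which $\ell$ converges and the joint histogram of $(D_{jj},\sigma_j)$ tends to the law of a pair $(D,\sigma)$. Replacing $G^\top G+D$ by $H$ in the resolvents, and the outer factors $G$ by $B$, changes $s_p$ and $w_p$ by $o(1)$. So the spectral law of $H$ tends to $\mu$, and stability forces $\mu$ to be supported in $[0,L]$.

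The positive measures $f\mapsto n^{-1}\tr Bf(H)B^\top$ are dominated by a constant times the spectral law of $H$. They tend to a measure on $[0,L]$ with Stieltjes transform $1-c(z)$. Put $\lambda=L/(2M)$. Then $s=s(-\lambda)>0$ and $c=c(-\lambda)\in(0,1)$. On $[0,L]$ we have $(1-u/L)^{2M}\le1/(1+u/\lambda)$, hence $\chi(u)\ge1/(u+\lambda)$. Therefore
\begin{align}\label{eq:response}
\lim\Big(1-\frac1n\tr B\chi(H)B^\top\Big)\le c.
\end{align}

Let $\zeta(z)=z-c(z)$, so that $\operatorname{Im}\zeta\ge\operatorname{Im}z$. Imaginary parts in \eqref{eq:mp} give
\[
\int\frac{d\nu(u)}{|u-\zeta(z)|^2}\le\frac{\operatorname{Im}s(z)}{\operatorname{Im}z}\le\lambda^{-2}\qquad\text{when }\operatorname{Re}z\le-\lambda.
\]
By Fatou's lemma the bound $\lambda^{-2}$ persists for real $z\le-\lambda$. The values $\zeta(z)$ at these points cover $(-\infty,-\lambda-c]$. Integrating the bound over compact intervals of such values shows that $\nu$ has no mass on this half-line. The bound also gives uniform integrability, so \eqref{eq:mp} holds at $z=-\lambda$. Thus $D+c+\lambda>0$ almost surely, and $\E(D+c+\lambda)^{-1}=s$.

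\emph{Step 3: the inequality.} Let $a=\E\sigma$ and $b=\E\sigma^2$. By Cauchy--Schwarz, $a^2\le s\,\E[(D+c+\lambda)\sigma^2]$. Combine this with \eqref{eq:response} and $1/s=\theta^2c/(1-c)$. The limit of the left side in the lemma is at most
\[
\lambda b+c(b+\ell)-\frac c{1-c}\,\theta^2a^2\le\lambda b+\cL(a,b,\ell).
\]
The last step uses $u^2\le(u-w)_+^2/c+w^2/(1-c)$ for $u,w\ge0$. This contradicts the choice of counterexamples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We turn a successful algorithm into a control.

\emph{Step 1: the output is bounded.} There is $c_0>0$ such that whp
\begin{align}\label{eq:rip}
\|B\bv x\|\ge c_0\|\Pi\bv x\|\qquad\text{whenever }\|\bv x\|_0\le k.
\end{align}
Indeed, the vectors $\Pi\bv x$ lie in at most $2^p$ subspaces of dimension $k$. Each unit sphere has a $\delta$-net of size at most $(3/\delta)^k$, and $\PP(\|G\bv v\|\le2C_0\delta)\le(C\delta)^n$ for a unit vector $\bv v$. As $\rho\theta^2<1$, a union bound proves \eqref{eq:rip} with $c_0=C_0\delta$ for small $\delta$. Consequently, whp, $\|\Pi\bv x\|^2/p$ is bounded over all feasible $\bv x$ with $\cE(\bv x)\le\ALG$.

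\emph{Step 2: conditioning.} By adding queries and orthogonalizing, we may assume the following. The queries are $B\bv v_1,B^\top\bv u_1,\dots,B\bv v_Q,B^\top\bv u_Q$, in this order. The $\bv v_i$ are orthogonal to each other and to $\bv 1$, with $\|\bv v_i\|^2=p$. The $\bv u_i$ are orthogonal, with $\|\bv u_i\|^2=n$. The output satisfies $\Pi\bv x=\sum_{i=1}^Q\alpha_i\bv v_i$.

Let $P_i$ project onto the span of $\bv 1,\bv v_1,\dots,\bv v_i$, and $P_i'$ onto the span of $\bv u_1,\dots,\bv u_i$. Put $\theta_p=\sqrt{p/n}$. With fresh standard Gaussian vectors $\bv g_i',\bv g_i$, define
\[
\bv z_i'=\theta_p^{-1}(I-P_{i-1}')B\bv v_i+P_{i-1}'\bv g_i',\qquad\bv z_i=(I-P_i)B^\top\bv u_i+P_i\bv g_i.
\]
Given the past, the block of $B$ orthogonal to all queries so far still has its original Gaussian law. So each of these vectors is standard Gaussian and independent of everything before it, including its own query vector.

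Write $\bv y=-\theta_p\alpha_0\bv z_0'$, with $\alpha_0=\sqrt\kappa$ and $\bv z_0'$ standard Gaussian. For $l<i$ we have $\bv u_l^\top B\bv v_i=\bv z_l^\top\bv v_i$, so
\[
B\bv v_i=\theta_p(I-P_{i-1}')\bv z_i'+\theta_p^2\sum_{l<i}\frac{\bv z_l^\top\bv v_i}p\,\bv u_l .
\]
In probability, $\|P_{i-1}'\bv z_i'\|=O(1)$, and $\bv z_l^\top\bv v_i/p\to0$ for $l\ge i$. Put $\alpha_l'=\bv z_l^\top\Pi\bv x/p$. For bounded $\alpha$ we obtain
\begin{align}\label{eq:se}
\cE(\bv x)=\frac1n\Big\|\sum_{i=0}^Q\alpha_i\bv z_i'+\theta\sum_{l=1}^Q\alpha_l'\bv u_l\Big\|^2+o(1)\qquad\text{in probability}.
\end{align}

\emph{Step 3: passing to a limit.} Suppose that $\cE(\bv x)\le\ALG-\varepsilon$ with probability bounded away from zero along a subsequence. Choose outcomes in these events along which \eqref{eq:rip} and \eqref{eq:se} hold, together with the laws of large numbers for each new Gaussian vector given the past. We need these laws only for second moments and countably many bounded test functions.

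Along a further subsequence, $\alpha$, $\alpha'$ and $\cE(\bv x)$ converge, the last to some $E\le\ALG-\varepsilon$. The joint histograms of the vectors in $\R^p$, and of those in $\R^n$, converge to the laws of
\[
(V_1,Z_1,\dots,V_Q,Z_Q)\qquad\text{and}\qquad(Z_0',Z_1',U_1,\dots,Z_Q',U_Q).
\]
Each $Z_i$ or $Z_i'$ is standard normal and independent of the entries before it. We have $\E V=0$ and, by Fatou's lemma, $\Cov V\preceq I$ and $\Cov U\preceq I$. Mixed second moments with one Gaussian factor converge, by uniform integrability. Let $X=m+\sum_{i\ge1}\alpha_iV_i$ and $S=\sum_{i\ge0}\alpha_iZ_i'$. Then $\PP(X\neq0)\le\rho$ by the portmanteau theorem, and
\begin{align}\label{eq:limit}
\alpha'=\E[XZ],\qquad E=\E S^2+2\theta\,\E[S\,\alpha'^\top U]+\theta^2\|\alpha'\|^2 .
\end{align}
By sampling from conditional distributions, we may realize $V_i$ as a function of $(Z_1,\dots,Z_{i-1},\omega)$ and $U_i$ as a function of $(Z_0',\dots,Z_i',\omega')$. Here $\omega,\omega'$ are additional independent standard Gaussian vectors.

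\emph{Step 4: revealing the Gaussian variables gradually.} Realize $\omega,\omega',Z_0'$ as the values at time one of independent Brownian motions. Realize $Z$ and $(Z_1',\dots,Z_Q')$ as the values at time one of further independent continuous Gaussian martingales, with covariance matrices $C(t)$ and $C'(t)$ increasing from $0$ to $I$. Let $V(t),U(t),X_t,S_t$ be the conditional expectations of $V,U,X,S$ at time $t$. We claim that the covariances can be chosen so that
\begin{align}\label{eq:clock}
C'(t)=\Cov V(t)+t(I-\Cov V),\qquad C(t)=\Cov U(t)+t(I-\Cov U).
\end{align}
These equations are triangular. Because increments are independent, the law of $(V_1(t),\dots,V_i(t))$ depends only on the leading $(i-1)\times(i-1)$ block of $C$. The first equation then defines the leading $i\times i$ block of $C'$. That block determines the law of $(U_1(t),\dots,U_i(t))$, and the second equation defines the leading $i\times i$ block of $C$. Each new block extends the previous one and increases from $0$ to $I$. It is continuous, because martingales of a continuous Gaussian process with independent increments are continuous. This proves the claim by induction.

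Put $N_t=\alpha'^\top Z(t)$. With one more independent Brownian motion $W'$, put
\[
Y_t=\alpha'^\top(U(t)-\E U)+\big(\alpha'^\top(I-\Cov U)\alpha'\big)^{1/2}W_t'.
\]
By \eqref{eq:limit} and \eqref{eq:clock},
\begin{align}\label{eq:three}
E=\E(S_1+\theta Y_1)^2,\qquad\E S_t^2=\Var X_t+\kappa't,\qquad\E Y_t^2=\E N_t^2=\E[X_tN_t],
\end{align}
where $\kappa'=\kappa+\sum_{i\ge1}\alpha_i^2-\Var X\ge\kappa$. For the last equality, note that $\E[N_t\mid Z,\omega]=\alpha'^\top C(t)Z$, so $\E[X_tN_t]=\E[XN_t]=\alpha'^\top C(t)\alpha'$.

\emph{Step 5: the control.} Change time to $s\in[0,1]$, proportional to $t+\tr C(t)+\tr C'(t)$. In this time, $t$, $C$ and $C'$ are Lipschitz. So we can realize all the Gaussian processes as integrals of deterministic matrices against a multidimensional Brownian motion $\mathcal W$. Martingale representation gives $dX=\xi^\top d\mathcal W$, and $dN=q^\top d\mathcal W$ with $q$ deterministic. Set $\sigma=\|\xi\|$ and $\ell=\kappa\,dt/ds$. By L\'evy's theorem, $dX=\sigma\,dW$ for a Brownian motion $W$, so $(\sigma,\ell)$ is a control.

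Differentiating the last identity in \eqref{eq:three} gives $\|q\|^2=q^\top\E\xi$, so $\|q\|\le\E\sigma$. Thus $\E Y^2$ grows at rate at most $(\E\sigma)^2$, while $\E S^2$ grows at rate at least $\E\sigma^2+\ell$. Apply the triangle inequality in $L^2$ to the increments of the martingale $S+\theta Y$. It shows that $\E(S+\theta Y)^2$ grows at rate at least $\cL(\E\sigma,\E\sigma^2,\ell)$. Hence $E\ge\ALG$, a contradiction.
\end{proof}

The next two proofs use the following facts. Let $\bv\Delta=T\bv\xi$, with $\bv\xi$ standard Gaussian, both dimensions $O(p)$, and $\|T\|\le r$. By Gaussian concentration of the norm, $\|\bv\Delta\|_3^3\le Cr^3p$ whp, and hence $\|\bv\Delta\|_1\le Crp$. A linear form in $\bv\xi$ with coefficient norm $O(\sqrt p)$, or a quadratic form with bounded spectral norm, has variance $O(p)$. Finally, since $\phi'''$ is bounded, the second-order Taylor expansion of $R_t$ has error at most $C\|\bv\Delta\|_3^3$.

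\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: parameters.} Let $\varepsilon<1$ and take a control of cost at most $\ALG+\varepsilon$. Choose $A$ with $\PP(|X_1|\ge A)<\rho/2$. For $\delta>0$, let $\cU$ be the weakly open set of laws $\nu$ with
\[
\nu(|u|\ge A)<\rho/2,\qquad\nu(|u|<\delta)>1-\rho-\delta.
\]
It contains the law of $X_1$. If $\nu_{\bv x}\in\cU$, the entries zeroed in line 7 have squared norm at most $(\delta^2+\delta A^2+o(1))p$. The shift has squared norm at most $p/k$ times this. Fix $\delta$ so that, for large $p$, rounding moves such an $\bv x$ by at most $\varepsilon\sqrt p$.

Lemma~\ref{lem:schedule} gives a schedule with cost at most $\ALG+2\varepsilon$ and $\nu_1\in\cU$. Take $\Gamma$ and $K$ as in Lemma~\ref{lem:penalty}(ii). Convergence in $\|\cdot\|_\phi$ implies weak convergence, so we can enlarge $K$ until $K_1\|\nu-\nu_1\|_\phi^2\le\ALG+6$ implies $\nu\in\cU$. By Lemma~\ref{lem:penalty}(i), and because $I-\Pi$ has rank one, there is $L$ that bounds $\ell_t$, $\sqrt{v_t}$, $\|D_t\|$, $\|H_t\|$ and $\|H_t-G^\top G-D_t\|_F$ whenever $\|G\|\le C_0$. Choose $M$ with $L\sup v/(2M)\le\varepsilon$, and then $\eta$ from Lemma~\ref{lem:rmt}. Below, $C$ may depend on these choices but not on $N$ or $p$.

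\emph{Step 2: one stage.} Let $\bv x$ be the corrected point at time $t$, and suppose $F_t(\bv x)\le(\ALG+6)p$. Write $H=H_t(\bv x)$ and $\bv d=\bv y_{t+h}-\bv y_t$. The vector $\bv d$ is independent of the past and has covariance $(p/n)(\kappa_{t+h}-\kappa_t)I$. The predictor returns $\bv\Delta=f(H)B^\top\bv d$, where $f(u)=(1-(1-u/L)^M)/u$. This vector is orthogonal to $\bv 1$. Since $2f(u)-uf(u)^2=\chi(u)$, Taylor expansion gives
\[
\|B(\bv x+\bv\Delta)-\bv y_{t+h}\|^2+R_t(\bv x+\bv\Delta)\le F_t(\bv x)+\bv w^\top\bv d+\bv d^\top\big(I-B\chi(H)B^\top\big)\bv d+C\|\bv\Delta\|_3^3,
\]
where $\bv w$ is determined by the past and has norm $O(\sqrt p)$. By the facts above, whp the right side is at most
\[
F_t(\bv x)+p\int_t^{t+h}\ell_s\Big(1-\frac1n\tr B\chi(H)B^\top\Big)ds+Cph^{3/2}.
\]
The equality in \eqref{eq:dt} shows that $\partial_sR_s$ is $C$-Lipschitz for $\|\cdot\|_1$. So whp
\[
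R_{t+h}(\bv x+\bv\Delta)-R_t(\bv x+\bv\Delta)\le\int_t^{t+h}\partial_sR_s(\bv x)\,ds+Cph^{3/2}.
\]
Also $\|D_s(\bv x)-D_t(\bv x)\|\le Ch$ for $s\in[t,t+h]$, by \eqref{eq:fp} applied to translates of $\phi''$. For each such $s$, add Lemma~\ref{lem:penalty}(ii) at time $s$ to Lemma~\ref{lem:rmt} with $D=D_t(\bv x)$, $\ell=\ell_s$ and $\sigma_j^2=v_s(x_j)$. We obtain, whp,
\begin{align}\label{eq:stage}
\frac1pF_{t+h}(\bv x+\bv\Delta)\le\frac1pF_t(\bv x)+\int_t^{t+h}\big(\cL_s(\nu_s)+3\varepsilon\big)ds+Ch^{3/2}.
\end{align}

\emph{Step 3: summing.} We have $F_0(m_p\bv 1)=o(p)$, and the corrector never raises $F_t$. Choose $N$ with $CN^{-1/2}<\varepsilon$. Since $\cL\ge0$, induction on \eqref{eq:stage} shows that whp $F_t(\bv x)\le(\ALG+6\varepsilon)p$ at every stage, including $t=1$. Both terms of $F_1$ are nonnegative. So before rounding, $\cE(\bv x)\le\ALG+6\varepsilon$ and $\nu_{\bv x}\in\cU$. Rounding raises $\sqrt{\cE}$ by at most $C_0\varepsilon$. As $\varepsilon$ was arbitrary, the theorem follows.
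\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
If $H=H_t(\bv x)$ is not $\eta$-stable, then for a large constant $M'$,
\[
\frac1p\tr H(I-H/L)^{2M'}\le L-\eta^2(1+\eta/L)^{2M'}\le-1 .
\]
Suppose also that $F_t(\bv x)\le(\ALG+6)p$. By Taylor expansion, whp the proposed step changes $F_t$ by at most $-r^2p+Cr^3p+o(p)$. For small $r$ it is therefore accepted whp, uniformly over such $\bv x$. Since $F_t\ge0$, at most $2(\ALG+6)/r^2$ steps are accepted in one call. A union bound over these steps shows that whp the call stops at a stable point. The assumed bound on $F_t$ passes from each stage to the next by \eqref{eq:stage}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parisi}]
\emph{The control.} The zero-temperature Parisi formula \citep{auffinger} states that $P_*=u(0,0)-\frac12\int_0^1t\gamma(t)\,dt$. Here $\gamma$ is the minimizing nonnegative, nondecreasing, integrable function, and $u$ solves $u_t+\frac12(u_{xx}+\gamma u_x^2)=0$ with $u(1,x)=|x|$. Let
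\[
dY_t=\gamma(t)M_t\,dt+dW_t,\qquad Y_0=0,\qquad M_t=u_x(t,Y_t).
\]
Then $M$ is a martingale in $[-1,1]$ that starts at $0$ and has volatility $\sigma_t=u_{xx}(t,Y_t)\ge0$. \citet[Theorem 1.3 and Proposition 3.2]{chen}, building on \citet{lopatto}, proves that $d\gamma$ has support $[0,1)$ and that $\E M_t^2=t$ on this support. Hence $\E\sigma_t^2=1$, and $M_1$ is uniform on $\{\pm1\}$.

The following computation is as in \citet{montanari} and \citet{ams}. It\^o's formula gives $\E|Y_1|=u(0,0)+\frac12\int t\gamma$. By convexity of $u$, $M_1$ is a subgradient of $|\cdot|$ at $Y_1$, so $\E|Y_1|=\E M_1Y_1=\int t\gamma+\int\E\sigma_t$. Thus $\int_0^1\E\sigma_t\,dt=P_*$. For $\theta\le1$, the control $X=1+M$, $\ell=0$ has cost $\int_0^1(1-\theta\E\sigma_t)^2dt\le1-2P_*\theta+\theta^2$.

\emph{The optimum.} A feasible $\bv x$ can be written as $\bv 1+\bv s+\bv w$, with $\bv s\in\{\pm1\}^p$ and the three terms orthogonal. For $\theta\le1/6$, whp $\|G^\top G-I\|\le3\theta$, and then
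\[
\|B\bv x\|^2\ge\|G\bv s\|^2-6\theta\sqrt p\,\|\bv w\|+\tfrac12\|\bv w\|^2\ge\|G\bv s\|^2-18\theta^2p .
\]
We estimate $\min_{\bv s}\|G\bv s\|^2$ by Lindeberg's replacement method. With $\theta_p=\sqrt{p/n}$ and independent standard Gaussian $\bv g_i$, write
\[
\|G\bv s\|^2=p+\theta_p\sum_{i=1}^n\xi_i(\bv s),\qquad\xi_i(\bv s)=\theta_p\big((\bv g_i^\top\bv s)^2/p-1\big).
\]
The sum is centered with covariance $2(\bv s^\top\bv s')^2/p$. The Gaussian process with this covariance is twice the Sherrington--Kirkpatrick Hamiltonian, and its expected minimum is $-(2P_*+o(1))p$.

Replace the minimum by $-\lambda^{-1}\log\sum_{\bv s}\exp(-\lambda\sum_i\xi_i(\bv s))$, with error at most $p/\lambda$. Then replace the $\xi_i$ one at a time by centered Gaussian processes with the same covariance. Taylor terms up to order two agree in expectation. The remainder for a summand $\xi$ is at most
\[
C\lambda^2\,\E\big[\langle|\xi|^3e^{\lambda|\xi|}\rangle\langle e^{\lambda|\xi|}\rangle\big],
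\]
where $\langle\cdot\rangle$ is the Gibbs average defined by the other summands. This average is independent of $\xi$, so by Cauchy--Schwarz the remainder is at most $C\lambda^2\theta^3$ when $\lambda\theta\le1/10$. With $\lambda=\theta^{-1/3}$, the total error is $O(p/\lambda+n\lambda^2\theta^3)=O(\theta^{1/3}p)$. Hence
\[
\frac1p\,\E\min_{\bv s}\|G\bv s\|^2\ge1-2P_*\theta-C\theta^{4/3}-o(1).
\]
Finally, $\min_{\bv s}\|G\bv s\|/\sqrt p$ is $1$-Lipschitz in $G$, so its variance is at most $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix a large $c$. Put $\Lambda=\log(1/\rho)$ and $\theta^2=c/(2\rho\Lambda)$, so that $\rho\theta^2\to0$ as $\rho\to0$. We show that for small $\rho$,
\begin{align}\label{eq:gap}
\rho\,\OPT_p\le2e^{1-c}\ \text{ whp},\qquad\rho\,\ALG\ge\tfrac12\sqrt c\,e^{-1-c}.
\end{align}
Since $c$ is arbitrary, Theorem~\ref{thm:lower} then completes the proof.

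\emph{The optimum.} We use the second moment method, as \citet{gamarnik} do in a related setting. The matrix $Y$ of Appendix~\ref{app:scaling} has independent $\mathcal N(0,1/n)$ entries. For a set $S$ of $k$ assets let $f_S=\|Y\bv 1_S\|/\sqrt k$. Equal weights on $S$ give $\cE=(p/k)f_S^2$. Call $S$ good if $f_S^2\le e^{1-c}$, and let $\pi$ be the probability of this event.

Shrinking a centered ball in $\R^n$ by a factor $r\le1$ multiplies its Gaussian measure by at least $r^n$. So $\pi\ge\frac12e^{(1-c)n/2}$. If $|S\cap S'|=qk$, the same fact and Anderson's inequality give
\[
\frac{\PP(S'\text{ good}\mid S\text{ good})}\pi\le\min\big\{2e^{(c-1)n/2},\,(1-q^2)^{-n/2}\big\}\le2e^{cqn/2}.
\]
For the last step, use the first term if $q\ge1-1/c$, and $-\log(1-q^2)\le q/(1-q)\le cq$ otherwise.

The fraction of sets $S'$ with $|S\cap S'|=j$ is at most $\binom kj(k/p)^j$, and $cn/(2k)\to\Lambda$. So the second moment of the number of good sets is at most $2^ke^{o(p)}$ times its squared mean. A good set therefore exists with probability at least $2^{-k}e^{-o(p)}$. As $\min_Sf_S$ is $1$-Lipschitz in $Y$, Gaussian concentration gives $\min_Sf_S\le e^{(1-c)/2}+\sqrt{2\rho\theta^2}$ whp. This proves the first half of \eqref{eq:gap}.

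\emph{The threshold.} In this part $o(1)$ refers to $\rho\to0$ and is uniform over controls. Take a control of cost $J$, and let $T=\E X_1^2=\int_0^1(\E\sigma_t^2+\ell_t)dt$. Since $\E X_1=1$, we have $\rho T\ge1$. Put $\xi_t=X_t/\sqrt T$, and use $T^{-1}\int_0^t(\E\sigma_s^2+\ell_s)ds$ as the new time. If $a_t$ is the mean volatility of $\xi$ in this time, then
\[
J/T=\int_0^1(1-\theta a_t)_+^2\,dt,\qquad\E\xi_1^2=1,\qquad\E\xi_t^2\ge t.
\]
Fix $\lambda,U\in(0,1]$, depending only on $c$. Let $\zeta_t=\lambda/(\lambda+1-t)$ for $t\ge1-U$, and $\zeta_t=0$ otherwise. Let $z(t)=\int_0^t\zeta_s^2ds\le1$ and $N_t=\int_0^t\zeta_s\,dW_s$, where $W$ drives $\xi$. Since $u_+^2\ge2\zeta u-\zeta^2$ for $\zeta\ge0$,
\begin{align}\label{eq:dual}
J/T\ge\int_0^1(2\zeta_t-\zeta_t^2)\,dt-2\theta\,\E[\xi_1N_1].
\end{align}

Let $A=\{\xi_1\ne0\}$, and let $\tau$ be the first time at which $\PP(A\mid\mathcal F_t)\ge\Lambda^{-1/2}$. Then $\tau\le1$ on $A$, and $\PP(\tau\le1)\le\rho\sqrt\Lambda$ by Doob's inequality. On $\{\tau>t\}$, Cauchy--Schwarz gives $\xi_t^2\le\Lambda^{-1/2}\E[\xi_1^2\mid\mathcal F_t]$. Hence $\E[\xi_1^2;\tau\le t]\ge t-\Lambda^{-1/2}$. Integration by parts then shows that
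\begin{align}\label{eq:order}
\E[\xi_1^2g(\tau);A]\le\int_0^1g(t)\,dt+o(1)\qquad\text{for }g=z\text{ and }g=\sqrt z.
\end{align}

By Cauchy--Schwarz, $|\E[\xi_1(N_1-N_\tau);A]|\le(\rho\sqrt\Lambda)^{1/2}=o(1/\theta)$. Next let $\Xi=\sup_t(|N_t|-\sqrt{2\Lambda z(t)})_+$. The process $N$ is a Brownian motion read at time $z(t)$. Cut $[0,1]$ into $d=\lceil\sqrt\Lambda\rceil$ equal intervals, and apply the maximal inequality up to the right end of each. This gives
\[
\PP\big(\Xi>\sqrt{2\Lambda/d}+r\big)\le2d\rho\,e^{-r^2/2}\qquad(r\ge0).
\]
Thus $\E[\Xi^2;A]\le4\rho\Lambda/d+8d\rho=o(\theta^{-2})$. Since $\theta\sqrt{2\Lambda}=\sqrt{c/\rho}$, we conclude that
\begin{align}\label{eq:gain}
2\theta\,\E[\xi_1N_1]\le\E\big[2|\xi_1|\sqrt{c\,z(\tau)/\rho}\,;A\big]+o(1).
\end{align}

The integrand in \eqref{eq:gain} is at most $\xi_1^2z(\tau)/\lambda+\lambda c/\rho$. By \eqref{eq:order}, a subset of $A$ of probability at most $s\rho$ contributes at most $\lambda^{-1}\int_0^1z+\lambda cs+o(1)$. Also
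\[
\int_0^1(2\zeta_t-\zeta_t^2)\,dt-\frac1\lambda\int_0^1z(t)\,dt=\int_0^1\zeta_t\,dt\ge\lambda\log(U/\lambda).
\]

Suppose first that $\rho T\ge\sqrt c$. Take $U=s=1$ and $\lambda=e^{-1-c}$. Then \eqref{eq:dual} gives $J/T\ge e^{-1-c}-o(1)$, which suffices for \eqref{eq:gap}.

Suppose now that $\rho T<\sqrt c$, and let $A'=\{|X_1|\ge1/(2\rho)\}$. Then $\E[|X_1|;A']\ge1/2$, so $\PP(A')\ge1/(4T)\ge\rho/(4\sqrt c)$. For $A\setminus A'$ we may therefore take $s=1-1/(4\sqrt c)$. On $A'$ we have $|\xi_1|/\sqrt\rho\le2c^{1/4}\xi_1^2$. Take $U=c^{-3/2}$. The function $z$ vanishes before time $1-U$ and satisfies $z(t)\le\lambda^2/(1-t)$. By \eqref{eq:order}, the contribution of $A'$ to \eqref{eq:gain} is at most $4c^{3/4}\cdot2\lambda\sqrt U+o(1)=8\lambda+o(1)$. Hence
\[
\rho J\ge J/T\ge\lambda\big(\log(U/\lambda)-c+\sqrt c/4-8\big)-o(1).
\]
With $\lambda=Ue^{-c+\sqrt c/4-9}$, the right side is $\lambda-o(1)$. For large $c$ we have $\lambda\ge\sqrt c\,e^{-c}$. This proves the second half of \eqref{eq:gap}.
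\end{proof}

\end{document}
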